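# When Do Restricted Boltzmann Machines Attain the Parameter Count for Interaction Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBMs) use hidden units to express higher-order interactions through pairwise couplings. To approximate every distribution on $n$ bits with interactions of order at most $k$, parameter counting demands about $n^{k-1}/k!$ hidden units. The best published construction, due to Montúfar and Rauh, uses Turán coverings and exceeds this count by a constant factor for every fixed $k$. We decide whether the count is asymptotically attained for every fixed order except $k=5$. For $k=4$ and every $k\ge6$, the minimum number of hidden units is $(1+o(1))n^{k-1}/k!$. For $k=2$ and $k=3$, every RBM needs a constant factor more. The construction places threshold functions with a vanishing top coefficient on a random block design, and its rank is computed through a Coxeter group. The lower bound for $k=3$ comes from the local structure of threshold functions.

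## 1 Introduction

Latent variables let a model with simple couplings describe complicated dependencies. In a restricted Boltzmann machine, every interaction joins one visible bit to one hidden bit, yet the visible marginal can have interactions of any order. With enough hidden units, RBMs approximate every distribution (Le Roux & Bengio, 2008; Montúfar & Ay, 2011), but this takes exponentially many units.

The standard targets of polynomial size are the *$k$-interaction models*, whose log-probabilities are polynomials of degree at most $k$. The case $k=2$ is the Ising model. Younes (1996) showed that one hidden unit per interaction suffices. Montúfar & Rauh (2017) saved a factor of order $n$ by letting one unit control all monomials that extend a given set of $k-1$ variables. Their Theorem 11 bounds the minimum number $m(n,k)$ of hidden units by
$$m(n,k)\le\sum_{j=2}^kD(n,j),\tag{1}$$
where $D(n,j)\le\binom{n-1}{j-1}$ is the least number of $(j-1)$-sets such that every $j$-set contains one of them. Montúfar (2018) surveys these results. Anthony et al. (2017) study the corresponding problem in binary optimization.

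For fixed $k$, parameter counting gives $m(n,k)\ge(1-o(1))n^{k-1}/k!$. No covering makes (1) match this bound, because $D(n,k)$ is asymptotically larger by a factor of at least $k/(k-1)$ (de Caen, 1983). Montúfar & Rauh (2017, Remark 13) suspected that (1) could be improved, though perhaps not as far as the parameter count. This leaves the following question:

> *For which interaction orders can an RBM be as small as parameter counting allows?*

We answer it for every fixed $k\ne5$.

- **Orders $4$ and $6,7,8,\ldots$ attain the count.** Theorem 1 gives $m(n,k)=(1+o(1))n^{k-1}/k!$ for each of these orders. This is below anything obtainable from (1).
- **Orders $2$ and $3$ do not.** Theorem 2 gives $m(n,3)\ge(1+\eta)n^2/6$ for an absolute constant $\eta>0$. It also records the elementary estimate $m(n,2)=n-O(\log n)$, which is asymptotically twice the count.

A saturated hidden unit contributes a threshold function multiplied by an arbitrary affine function (Cueto et al., 2010). The construction behind (1) uses conjunctions as its threshold functions. Conjunctions have monomial leading forms, which forces overlaps between units. We use threshold functions whose leading forms have $k$ terms, and show that almost all of the resulting products are linearly independent.

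**Organization.** Section 2 defines the models, Section 3 states the results, and Section 4 outlines the arguments. The appendices contain the complete proofs.

**Notation.** Write $[n]=\{1,\ldots,n\}$, $t_+=\max(t,0)$ and $\operatorname{sp}(t)=\log(1+e^t)$. For $x\in\{-1,1\}^n$, put $x_S=\prod_{i\in S}x_i$. The space $\mathcal P_d$ is spanned by the $x_S$ with $|S|\le d$. A *threshold function* is $\mathbf 1[\ell>0]$ with $\ell\in\mathcal P_1$. Asymptotics refer to $n\to\infty$ with $k$ fixed.

## 2 Interaction Models and RBM Architecture

### 2.1 Problem setup

**Setting 1 (Target distributions).** The $k$-interaction model $\mathcal E_{n,k}$ consists of the distributions $p(x)\propto e^{f(x)}$ on $\{-1,1\}^n$ with $f\in\mathcal P_k$. The coefficients of $f$ are unrestricted.

### 2.2 RBM architecture

An RBM with $m$ hidden units has joint distribution proportional to $\exp(\ell_0(x)+\sum_jy_j\ell_j(x))$, where $y\in\{0,1\}^m$ and $\ell_j\in\mathcal P_1$. Summing over $y$ shows that its visible log-probabilities, up to additive constants, form the set
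$$\mathcal S_m=\Big\{\ell_0+\sum_{j=1}^m\operatorname{sp}(\ell_j):\ \ell_0,\ldots,\ell_m\in\mathcal P_1\Big\}.$$

**Definition 1 (Minimal size).** Let $m(n,k)$ be the least $m$ such that every distribution in $\mathcal E_{n,k}$ is a limit of visible marginals of RBMs with $m$ hidden units. Equivalently, it is the least $m$ with $\mathcal P_k\subseteq\overline{\mathcal S_m}$.

## 3 Main Results

### 3.1 Orders that attain the parameter count

**Theorem 1 (Sharp size for higher-order interactions).** *Fix $k=4$ or $k\ge6$. Then*
$$m(n,k)=(1+o(1))\,\frac{n^{k-1}}{k!}.$$

Appendix B contains the proof. Two consequences follow.

- **Asymptotically no wasted parameters.** An RBM with $(1+o(1))\binom nk$ parameters approximates the whole model, whose dimension is $(1+o(1))\binom nk$.
- **Improvement over Turán coverings.** For $k=4$, the best known covering in (1) gives about $2n^3/27$ hidden units. The optimum is asymptotically $n^3/24$.

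### 3.2 Orders that exceed the parameter count

**Theorem 2 (Obstructions for pairwise and triple interactions).**

1. *For every $n\ge2$,*
$$\Big\lceil\log_2\binom n{\lfloor n/2\rfloor}\Big\rceil\le m(n,2)\le n-1.$$
2. *There is an absolute constant $\eta>0$ such that, for all sufficiently large $n$,*
$$(1+\eta)\frac{n^2}{6}\le m(n,3)\le(1+o(1))\frac{n^2}{4}.$$

The upper bounds are instances of (1). The lower bounds are proved in Appendix C.

- **No restriction on the weights.** The bounds allow hidden units with arbitrary connectivity and arbitrarily large weights.
- **Two different obstructions.** Part 1 adapts the mixture-component counting of Montúfar & Morton (2015). Such counting cannot give a lower bound above $n$, so Part 2 requires a different argument.

Appendix A.3 transfers both theorems to quadratizations of pseudo-Boolean functions.

## 4 Proof Sketch

### 4.1 Proof sketch of Theorem 1

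Terms of degree below $k$ cost only $O(n^{k-2})$ units by (1), so we work modulo $\mathcal P_{k-1}$.

- **Step 1: One hidden unit per block (Appendices B.1–B.2).** We choose about $\binom n{k-1}/k$ blocks of $k$ variables, so that almost every $(k-1)$-set lies in exactly one block. Each block carries a threshold function of degree $k-1$. Saturating these units creates a large unwanted polynomial, which the algebraic structure of the blocks lets us cancel cheaply.
- **Step 2: Almost full rank (Appendix B.3).** The products of these threshold functions with single variables form a sparse, almost square matrix. Its incidence graph locally resembles the Cayley graph of a Coxeter group. A calculation in characteristic two shows that its corank is $o(n^k)$.
- **Step 3: Completion (Appendix B.4).** Any subspace of codimension $\nu n^k$ can be completed with $O(\nu^{1/3}n^{k-1})$ further units.

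### 4.2 Proof sketch of Theorem 2

For $k=2$, we exhibit a quadratic that needs $\binom n{\lfloor n/2\rfloor}$ affine pieces.

For $k=3$, we expand the threshold functions of all units around a random point. Up to degree five, most of them involve boundedly many variables. If the RBM is close to the parameter count, their cubic and quartic parts must span small spaces. Their quadratic parts then involve only slightly more than $m$ pairs in total. So few pairs leave a constant fraction of the triples uncovered.

## 5 Conclusion

Parameter counting gives the asymptotic size of the smallest RBM for interactions of order $4$ and of every fixed order at least $6$. It underestimates that size by a constant factor for orders $2$ and $3$.

**Limitations.** We do not resolve $k=5$, for which Lemma 4 supplies no suitable threshold function. The leading constant for $k=3$ remains undetermined, and our $\eta$ is very small. Theorem 1 gives no explicit rate for its $o(1)$ term and no bound on the weights.

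# Appendix

## A Cited Results, ReLU Reduction, and Extension

### A.1 Cited results

Besides (1), we use the following facts.

- **(F1)** (Pippenger & Spencer, 1989.) For every $u$ and $\epsilon>0$ there is $\delta>0$ with the following property. Suppose a $u$-uniform hypergraph has all degrees in $[(1-\delta)D,(1+\delta)D]$, where $D>0$, and all pair codegrees at most $\delta D$. Then some matching covers at least a fraction $1-\epsilon$ of its vertices.
- **(F2)** (Humphreys, 1990, §5.4.) The Coxeter group
$$\Gamma=\langle\sigma_1,\ldots,\sigma_k\mid\sigma_i^2=1,\ (\sigma_i\sigma_j)^4=1\text{ for }i\ne j\rangle$$
acts faithfully on $\mathbb R^k$ by $\sigma_ie_i=-e_i$ and $\sigma_ie_j=e_j+\sqrt2e_i$ for $j\ne i$.
- **(F3)** (Dvir et al., 2013.) A nonzero polynomial of degree $d$ in $s$ variables has average vanishing multiplicity at most $d/|I|$ on a finite grid $I^s$.
- **(F4)** (Erdős, 1945.) Suppose at least $L$ of the numbers $|w_i|$ are at least $w>0$. For uniform $x\in\{-1,1\}^n$, the sum $\sum_iw_ix_i$ lies in a given open interval of length $2w$ with probability at most $L^{-1/2}$.
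- **(F5)** (Nordhaus & Stewart, 1963.) A graph with $n$ vertices and $e$ edges has at least $e(4e-n^2)/(3n)$ triangles.

### A.2 Reduction to ReLU units

Let $\mathcal R_m=\{\ell_0+\sum_{j=1}^m(\ell_j)_+:\ell_j\in\mathcal P_1\}$. This is the tropical RBM of Cueto et al. (2010). Let $m_+(n,k)$ be the least $m$ with $\mathcal P_k\subseteq\mathcal R_m$.

**Lemma 1 (Necessary linear condition).** *We have $m_+(n,k)\le m(n,k)$. For $m=m_+(n,k)$, there are threshold functions $h_1,\ldots,h_m$ such that*
$$\mathcal P_k\subseteq\mathcal P_1+h_1\mathcal P_1+\cdots+h_m\mathcal P_1.\tag{2}$$
*In particular, $(m+1)(n+1)\ge\binom nk$.*

All lemmas are proved in Appendix D.

### A.3 Extension to quadratizations

A *$y$-linear quadratization* of $f$ is an identity
$$f(x)=\min_{y\in\{0,1\}^m}\Big[g(x)+\sum_jy_j\ell_j(x)\Big],\qquad g\in\mathcal P_2,\ \ell_j\in\mathcal P_1.$$

**Corollary 1.** *For $k=4$ or $k\ge6$, the worst-case number of auxiliary variables needed in a $y$-linear quadratization of a function in $\mathcal P_k$ is $(1+o(1))n^{k-1}/k!$. For $k=3$ it is at least $(1+\eta-o(1))n^2/6$.*

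*Proof.* The identity says that $-f\in\mathcal P_2+\mathcal R_m$. By (1) and Lemma 1, $\mathcal P_2\subseteq\mathcal R_{n-1}$. The worst-case number therefore differs from $m_+(n,k)$ by at most $n-1$. Our upper bound applies to $m_+$ by Lemma 1, and our lower bounds are proved for $m_+$ directly. ∎

## B Proof of Theorem 1: Attaining the Parameter Count

Throughout this appendix, $k=4$ or $k\ge6$. Let $\mathcal A=\mathcal P_k/\mathcal P_{k-1}$, with basis $\{x_T:|T|=k\}$.

### B.1 From threshold functions to hidden units

Let $\operatorname{cost}(f)$ be the least $m$ with $f\in\overline{\mathcal S_m+\mathcal P_{k-1}}$. Cost is subadditive and depends only on $f$ modulo $\mathcal P_{k-1}$. Applying (1) to order $k-1$ gives
$$m(n,k)\le\max_{f\in\mathcal A}\operatorname{cost}(f)+O(n^{k-2}).\tag{3}$$

**Lemma 2 (Saturation).** *Suppose $\ell_1,\ldots,\ell_m\in\mathcal P_1$ have no zeros on the cube. Put $h_j=\mathbf 1[\ell_j>0]$ and $F=\sum_j(\ell_j)_+$. For all $\lambda_j\in\mathcal P_1$,*
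$$\operatorname{cost}\Big(\sum_jh_j\lambda_j\Big)\le m+\sup_{t>0}\operatorname{cost}(-tF).$$

The next lemma is related to the representation of symmetric functions by Martens et al. (2013). Write $\delta_K=\prod_{i\in K}(1+x_i)/2$.

**Lemma 3 (Ridge functions).** *Let $|K|\le k-3$, and let $u=\sum_i\alpha_ix_i$ have integer coefficients with $\sum_i|\alpha_i|=R$. For every $\varphi:\mathbb Z\to\mathbb R$ and $\lambda\in\mathcal P_1$, we have $\operatorname{cost}(\delta_K\varphi(u)\lambda)\le2R+1$.*

**Lemma 4 (Vanishing top coefficient).** *There are an affine function $\ell$ without zeros on $\{-1,1\}^k$ and nonzero integers $c_1,\ldots,c_k$ such that*
$$2^k\,\mathbf 1[\ell>0]=\sum_{i=1}^kc_i\,x_{[k]\setminus\{i\}}+(\text{terms of degree at most }k-2).$$

### B.2 The block design

Let $\mathcal Q$ be a family of $q$-subsets of $[n]$, called *clusters*. A $k$-set $T$ is *bad* if there are distinct clusters $Q_1,\ldots,Q_b$, with $1\le b\le q$, such that
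$$|Q_t\cap(T\cup Q_1\cup\cdots\cup Q_{t-1})|\ge k-1\qquad(1\le t\le b),$$
with strict inequality for $t=b$.

**Lemma 5 (Cluster packing).** *Fix $q\ge2k$. For all large $n$, there is a family $\mathcal Q$ such that:*

1. *distinct clusters share at most $k-2$ points;*
2. *at least a fraction $1-1/q$ of all $(k-1)$-sets lie in a cluster;*
3. *at most $n^k/q$ of the $k$-sets are bad.*

Choose a power of two $q=q(n)$ that tends to infinity slowly enough for Lemma 5 to apply. Identify each cluster with the group $\mathbb F_2^{\log_2q}$. The *blocks* are the $k$-subsets of a cluster whose elements sum to zero. Every $(k-1)$-set lies in at most one block.

Order each block $S$ arbitrarily and copy the function $\ell$ of Lemma 4 onto its variables, obtaining $\ell_S$. The leading form of $2^k\mathbf 1[\ell_S>0]$ is
$$p_S=\sum_{B\subset S,\ |B|=k-1}c_{\tau(B)}x_B,$$
where $\tau(B)\in[k]$ is the position of the omitted element. Define
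$$V_n=\operatorname{span}\{p_Sx_y:\ S\text{ a block},\ y\notin S\}\subseteq\mathcal A.$$

**Lemma 6 (Cost of the main subspace).** *There are $(1-o(1))\binom n{k-1}/k$ blocks. Uniformly over $f\in V_n$, we have $\operatorname{cost}(f)\le(1+o(1))n^{k-1}/k!$.*

### B.3 Rank of the design

For an $N\times N$ matrix $M$, write $\operatorname{null}(M)=\dim\ker M/N$ and $\operatorname{tr}(M)=\operatorname{Tr}(M)/N$. The next lemma is the argument of Lück (1994).

**Lemma 7 (Moments determine nullity).** *Let $M_n,M_n'$ be symmetric integer matrices with uniformly bounded operator norms. If $\operatorname{tr}(M_n^r)-\operatorname{tr}((M_n')^r)\to0$ for every $r$, then $\operatorname{null}(M_n)-\operatorname{null}(M_n')\to0$.*

Consider finite graphs whose edges are properly coloured by $[k]$. A word in $\sigma_1,\ldots,\sigma_k$ prescribes a sequence of colours to follow. A sequence of such graphs *models $\Gamma$* if, for each fixed $r$, all but a fraction $o(1)$ of the vertices $v$ have the following property. Every word of length at most $r$ can be followed from $v$, and the walk is closed exactly when the word is trivial in $\Gamma$.

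**Lemma 8 (Vanishing nullity).** *If a sequence of graphs models $\Gamma$, their adjacency matrices have nullity tending to zero.*

Define a bipartite graph $X_n$ as follows.

- Its *tuple vertices* are the ordered $k$-tuples of distinct elements of $[n]$.
- Its *equation vertices* are the pairs $(s,y)$, where $s$ is any ordering of a block and $y\notin s$.
- An edge of colour $i$ joins $(s,y)$ to the tuple obtained by replacing $s_i$ with $y$. The *label* of this edge is the set $\{s_l:l\ne i\}$.

The colouring is proper because a label determines its block.

**Lemma 9 (Local structure).** *The graphs $X_n$ model $\Gamma$. Moreover, for each fixed $r$ and all but a fraction $o(1)$ of the starting vertices, every closed walk of length at most $r$ is balanced: it crosses each label equally often towards and away from the equation side.*

**Lemma 10 (Almost full rank).** *The subspace $V_n$ has codimension $o(n^k)$ in $\mathcal A$.*

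### B.4 Completion of the remaining directions

**Lemma 11 (Completion).** *Let $V\subseteq\mathcal A$ be a subspace of codimension $\nu n^k$. Every $f\in\mathcal A$ can be written as $f_1+f_2$, where $f_1\in V$ and $\operatorname{cost}(f_2)\le216\,\nu^{1/3}n^{k-1}$.*

### B.5 Proof of Theorem 1

By Lemmas 10 and 11, every $f\in\mathcal A$ is the sum of an element of $V_n$ and an element of cost $o(n^{k-1})$, uniformly in $f$. Lemma 6 and (3) give $m(n,k)\le(1+o(1))n^{k-1}/k!$. Lemma 1 gives
$$m(n,k)\ge m_+(n,k)\ge(1-o(1))n^{k-1}/k!.\qquad∎$$

## C Proof of Theorem 2: Exceeding the Parameter Count

### C.1 Local structure of threshold functions

Given a base point $x^0$, set $z_i=\mathbf 1[x_i\ne x_i^0]$. Every function has a unique multilinear *expansion at $x^0$*, written $f=\sum_Sf_Sz_S$. Let $f^{(d)}$ be its homogeneous part of degree $d$. A monomial *occurs* if its coefficient is nonzero.

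The first lemma separates large weights from small ones, in the spirit of Servedio (2007).

**Lemma 12 (Few locally relevant variables).** *For every $r$ and $\delta>0$ there is $L$ with the following property. For any threshold function and uniform $x^0$, with probability at least $1-\delta$ the occurring monomials of degree at most $r$ involve at most $L$ variables in total.*

**Lemma 13 (Isolated quadratic monomials).** *Suppose $z_az_b$ occurs in an expansion of a threshold function and divides no occurring monomial of degree three or four. Then it is the only occurring quadratic monomial.*

### C.2 Proof of Theorem 2

The upper bounds follow from (1). For triples, split $[n]$ into two nearly equal parts and take all pairs within each part.

**Pairwise interactions.** Let $m=m_+(n,2)$ and $f=-(\sum_ix_i)^2$. Since $f\in\mathcal R_m$, it is the maximum of $2^m$ affine functions on the cube. Suppose one of them, $\lambda$, equals $f$ at two distinct points $x,x'$ with the same coordinate sum. Strict concavity of $-t^2$ gives
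$$\lambda(x)+\lambda(x')=\lambda(x\vee x')+\lambda(x\wedge x')\le f(x\vee x')+f(x\wedge x')<f(x)+f(x'),$$
a contradiction. Hence $2^m\ge\binom n{\lfloor n/2\rfloor}$.

**Triple interactions.** Take $L$ from Lemma 12 with $r=5$ and $\delta=1/20$. Choose $\eta>0$ so that
$$\frac{1+\eta}{6}+\frac32\eta L^2<\frac15.\tag{4}$$
Suppose $m=m_+(n,3)\le(1+\eta)n^2/6$. Let $E$ be the space on the right of (2). Choose a base point at which all but at most $m/20$ of the $h_j$ satisfy the conclusion of Lemma 12. Call these functions *good*.

*The higher-degree parts span small spaces.* For $d\in\{3,4\}$, let $J_d$ be the dimension of the span of the forms $h_j^{(d)}$ with $h_j$ good. If $f$ is a linear combination of good functions, then $z_yf\in E$ and
$$(z_yf)^{(d+1)}=\sum_{|S|=d,\ y\notin S}f_Sz_{S\cup\{y\}}+\sum_{|S|=d+1,\ y\in S}f_Sz_S.\tag{5}$$
The second sum lies in a fixed space of dimension at most $2^Lm$.

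Order the monomials by $\omega(S)=\sum_{i\in S}2^i$. The forms $f^{(d)}$ have $J_d$ distinct leading monomials. If $z_S$ leads $f^{(d)}$ and $y\notin S$, then $z_{S\cup\{y\}}$ leads the first sum in (5). Those sums therefore span a space of dimension at least $J_d(n-d)/(d+1)$.

The map $g\mapsto g^{(d+1)}$ vanishes on $\mathcal P_3\subseteq E$. Consequently,
$$(m+1)(n+1)\ge\dim E\ge\binom n3+\frac{J_d(n-d)}{d+1}-2^Lm.$$
It follows that $J_3+J_4\le\frac32\eta n^2+O(n)$.

*Few pairs occur.* Let $\mathcal G$ be the graph of pairs that occur in the quadratic parts of good functions. Choose at most $J_3+J_4$ good functions whose cubic parts and quartic parts span the two spaces above. Every cubic or quartic monomial of a good function occurs in one of the chosen functions.

By Lemma 13, each edge of $\mathcal G$ is either the only quadratic monomial of some good function, or lies among the $L$ variables of a chosen function. By (4), for large $n$,
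$$|\mathcal G|\le m+L^2(J_3+J_4)\le n^2/5.$$
Let $\mathcal U$ be the set of triples that contain no edge of $\mathcal G$. Applying (F5) to the complement of $\mathcal G$ gives $|\mathcal U|\ge n^3/50-O(n^2)$.

*Too many triples are missed.* Project $E$ onto the coefficients indexed by $\mathcal U$. This projection is surjective because $\mathcal P_3\subseteq E$. By (5) with $d=2$, the image of $h_j\mathcal P_1$ for good $h_j$ is supported on the at most $2^L$ cubic monomials of $h_j$. Each other $h_j$ contributes at most $n+1$ dimensions. Thus
$$|\mathcal U|\le2^Lm+\frac{m(n+1)}{20}\le\frac{n^3}{100}+O(n^2),$$
which is a contradiction for large $n$. Lemma 1 transfers both lower bounds from $m_+$ to $m$. ∎

## D Proofs of Supporting Lemmas

### D.1 Proofs for the hidden units

**Proof of Lemma 1.** Fix threshold functions $h_1,\ldots,h_m$. The parameters satisfying $(2h_j-1)\ell_j\ge0$ on the cube for all $j$ form a polyhedral cone. On this cone the ReLU network equals $\ell_0+\sum_jh_j\ell_j$. Hence $\mathcal R_m$ is a finite union of polyhedral cones, and is closed.

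Suppose $\mathcal P_k\subseteq\overline{\mathcal S_m}$ and $f\in\mathcal P_k$. Since $0\le\operatorname{sp}(s)-s_+\le\log2$, each $tf$ is within sup-norm distance $m\log2$ of $\mathcal R_m$. Dividing by $t$ and letting $t\to\infty$ gives $f\in\mathcal R_m$.

Finally, $\mathcal R_m$ is contained in finitely many spaces of the form on the right of (2). A real vector space is not a finite union of proper subspaces, so one of these spaces contains $\mathcal P_k$. ∎

**Proof of Lemma 2.** At every point of the cube,
$$\sum_j\operatorname{sp}(t\ell_j+\lambda_j)-tF\longrightarrow\sum_jh_j\lambda_j\qquad(t\to\infty).$$
The left side has cost at most $m+\operatorname{cost}(-tF)$, and sublevel sets of the cost are closed. ∎

**Proof of Lemma 3.** For integers $-R\le s\le R$, put
$$\ell_s=u-s+\tfrac12-(R+1)\sum_{i\in K}(1-x_i).$$
These functions have no zeros, and $\mathbf 1[\ell_s>0]=\delta_K\mathbf 1[u\ge s]$. The span of these indicators contains $\delta_K\varphi(u)$. Also,
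$$\sum_s(\ell_s)_+=\delta_K(u+R+1)^2/2\in\mathcal P_{k-1}.$$
Apply Lemma 2. ∎

**Proof of Lemma 4.** *Even $k\ge4$.* Take $\ell=(k-2)x_1+x_2+\cdots+x_k$ and $v=(-1,1,\ldots,1)$. The values of $\ell$ are odd, and
$$\mathbf 1[\ell>0]=\tfrac12(1+x_1)+\mathbf 1[x=v]-\mathbf 1[x=-v].$$
For $|S|\ge2$, the coefficient of $x_S$ is $2^{-k}v_S(1-(-1)^{|S|})$. It vanishes for $|S|=k$ and is nonzero for $|S|=k-1$.

*Odd $k\ge7$.* Write the variables as $(x_0,y)$ with $y\in\{-1,1\}^{k-1}$. Set
$$(w_1,\ldots,w_{k-1})=(3,3,5,5,6,10,\ldots,10),\qquad w(y)=\sum_{i:\,y_i=-1}w_i.$$
Define $\ell(-1,y)=9.5-w(y)$ and $\ell(1,y)=w(-y)-5.5$. This function is affine because $w(y)+w(-y)$ is constant. With $A=\{w\le9\}$ and $A'=\{w\le5\}$, its threshold function $h$ satisfies
$$h(-1,y)=\mathbf 1_A(y),\qquad h(1,y)=1-\mathbf 1_{A'}(-y).$$
Identifying $y$ with its set of negative coordinates, we have
$$A=\{\varnothing,1,2,3,4,5,12,13,14,15,23,24,25\},\qquad A'=\{\varnothing,1,2,3,4\}.$$
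Let $\chi=\prod_iy_i$, $t(C)=\sum_{y\in C}\chi(y)$ and $t_i(C)=\sum_{y\in C}\chi(y)y_i$. Direct summation gives:

| $C$ | $t$ | $t_1,t_2$ | $t_3,t_4$ | $t_5$ | $t_i\ (i\ge6)$ |
|---|---|---|---|---|---|
| $A$ | $3$ | $-3$ | $1$ | $1$ | $3$ |
| $A'$ | $-3$ | $-1$ | $-1$ | $-3$ | $-3$ |

Since $k-1$ is even, $\chi(-y)=\chi(y)$. In $2^kh$, the coefficient of $x_0\chi$ is therefore $-t(A)-t(A')=0$. The coefficient of $\chi$ is $t(A)-t(A')=6$. The coefficient of $x_0\chi y_i$ is $t_i(A')-t_i(A)\in\{2,-2,-4,-6\}$. ∎

### D.2 Proofs for the block design

**Proof of Lemma 5.** Sample each $q$-set independently with probability $\pi=\log^2n/\binom{n-k+1}{q-k+1}$. By Chernoff's inequality, with high probability every $(k-1)$-set lies in $(1+o(1))\log^2n$ sampled sets. A given $k$-set lies in more than $k$ sampled sets with probability $O((\log^2n/n)^{k+1})$, so with high probability none does.

In the definition of a bad set, there are $O(n^{q-k+1})$ choices for each $Q_t$ with $t<b$, and $O(n^{q-k})$ choices for $Q_b$. The expected number of bad sets is thus $O(n^{k-1}\log^{2q}n)$. By Markov's inequality, property 3 holds with high probability.

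Fix a sample with all these properties. Apply (F1) to the hypergraph whose vertices are the $(k-1)$-sets and whose edges are the families $\binom Q{k-1}$ for sampled $Q$. Its codegrees are at most $k$. The resulting matching has properties 1 and 2, and property 3 passes to subfamilies. ∎

**Proof of Lemma 6.** A $(k-1)$-subset of a cluster lies in a block unless its sum is one of its own elements. This happens for a fraction $O(1/q)$ of the subsets. Together with Lemma 5, this gives the number of blocks.

Every element of $V_n$ is congruent modulo $\mathcal P_{k-1}$ to some $\sum_S\mathbf 1[\ell_S>0]\lambda_S$. By Lemma 2, it remains to cancel multiples of
$$\sum_S(\ell_S)_+\equiv\gamma\sum_Sx_S\pmod{\mathcal P_{k-1}},$$
where $\gamma$ is the top coefficient of $\ell_+$. Orthogonality of the characters $\psi:Q\to\{-1,1\}$ gives
$$\sum_{\text{blocks }S\subset Q}x_S=\frac1q\sum_\psi\ \sum_{S\in\binom Qk}\ \prod_{i\in S}\psi(i)x_i.$$
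The inner sum is a symmetric function of the signs $\psi(i)x_i$, so it is a function of $\sum_{i\in Q}\psi(i)x_i$. By Lemma 3, any multiple of it has cost at most $2q+1$. The total cancellation cost is at most
$$|\mathcal Q|\,q(2q+1)\le\binom n{k-1}\frac{q(2q+1)}{\binom q{k-1}}=O(q^{3-k}n^{k-1}).$$
This is $o(n^{k-1})$ because $k\ge4$ and $q\to\infty$. ∎

### D.3 Proofs for the rank estimate

**Proof of Lemma 7.** Let $C\ge2$ bound the norms. The product of the nonzero eigenvalues of a symmetric integer matrix is a nonzero integer. Hence, for $0<\epsilon<1$, the fraction of eigenvalues with $0<|\lambda|\le\epsilon$ is at most $\log C/\log(1/\epsilon)$. The nullity differs by at most this amount from $\operatorname{tr}\varphi_\epsilon(M)$, where $\varphi_\epsilon(t)=(1-|t|/\epsilon)_+$. Polynomial approximation on $[-C,C]$ gives $\operatorname{tr}\varphi_\epsilon(M_n)-\operatorname{tr}\varphi_\epsilon(M_n')\to0$. Now let $\epsilon\to0$. ∎

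**Proof of Lemma 8.** In any sequence that models $\Gamma$, the $r$-th adjacency moment tends to the number of trivial words of length $r$. By Lemma 7, it suffices to find one such sequence with vanishing nullity. We use the monotonicity of nullity modulo $p$ for $p$-groups, as in Bergeron et al. (2014).

*A module with small kernel.* On $W_r=\mathbb F_2^r$, define $\xi_ie_t=e_{t+1}$ if $t\equiv i\pmod k$, and $\xi_ie_t=0$ otherwise, where $e_{r+1}=0$. Then $\xi_i^2=0$. Since $k\ge3$, every product of three factors from $\{\xi_i,\xi_j\}$ vanishes.

Let $\sigma_i$ act as $I+\xi_i$. Then $\sigma_i^2=I$ and $(\sigma_i\sigma_j-I)^3=0$, so $(\sigma_i\sigma_j)^4=I$ in characteristic two. Thus $\Gamma$ acts on $W_r$ by unitriangular matrices. The element $\Sigma=\sum_i\sigma_i$ acts as $kI$ plus the shift $e_t\mapsto e_{t+1}$. Its kernel has dimension at most one.

*Finite quotients.* The matrices in (F2) have entries in $\mathbb Z[\sqrt2]$ and are congruent to $I$ modulo $\sqrt2$. Their reductions modulo $2^r$ therefore generate a finite $2$-group. Let $G_r$ be the image of $\Gamma$ in the product of this group and the unitriangular group of $W_r$. It is again a finite $2$-group. By (F2), the Cayley graphs of the $G_r$ model $\Gamma$.

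*Nullity.* Give $\mathbb F_2[G_r]\otimes W_r$ the diagonal action. The map $g\otimes w\mapsto g\otimes g^{-1}w$ identifies it with $r$ copies of the regular module. All composition factors of $\mathbb F_2[G_r]$ are trivial, so the tensor product also has a filtration with $|G_r|$ quotients isomorphic to $W_r$. Kernel dimension is subadditive along a filtration. Hence
$$r\cdot\dim\ker\big(\Sigma\text{ on }\mathbb F_2[G_r]\big)\le|G_r|.$$
The operator on the left is the adjacency matrix of the Cayley graph, reduced modulo two. Rank over $\mathbb R$ is at least rank modulo two, so the real nullity is at most $1/r$. ∎

**Proof of Lemma 9.** By Lemma 6, both sides of $X_n$ have $(1-o(1))n^k$ vertices. Each colour class is a matching that covers the equation side. Thus, for every fixed $R$, almost every vertex has only vertices of degree $k$ within distance $R$. We work at such vertices, with $R$ large in terms of $r$.

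*Step 1: Trivial words give balanced closed walks.* This is clear for $\sigma_i^2$. For $(\sigma_i\sigma_j)^4$, start at a tuple with entries $(a,b)$ in positions $(i,j)$, and let $K$ be the set of its other entries. Write $\bar a$ for the element that completes $K\cup\{a\}$ to a block, so that $\bar{\bar a}=a$. Following colour $i$ and then colour $j$, four times, gives
$$(a,b)\to(\bar b,a)\to(\bar a,\bar b)\to(b,\bar a)\to(a,b).$$
The labels crossed towards the equation side are $K$ together with $b,a,\bar b,\bar a$, in turn. Those crossed away from it are $K$ together with $\bar b,\bar a,b,a$. The walk is closed and balanced. Starting at an equation vertex traverses the same kind of cycle.

Every trivial word of length at most $r$ reduces to the empty word by boundedly many insertions and deletions of relators. It therefore also gives a balanced closed walk.

*Step 2: Nontrivial words do not close.* Conjugating by $\sigma_1$ reduces the claim to walks that start at a tuple. By Lemma 5, we may assume that its underlying set $T$ is not bad and that the word has length at most $q$. By Step 1, we may replace the word by a shortest representative. This representative is nonempty and has no two equal consecutive letters. It also has no subword $\sigma_i\sigma_j\sigma_i\sigma_j\sigma_i$, since that subword equals $\sigma_j\sigma_i\sigma_j$.

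Suppose the walk is closed. List the clusters of the blocks it uses in order of first use, and let $Q$ be the last. Each cluster meets the union of $T$ and the earlier clusters in at least $k-1$ points. Since $T$ is not bad, $Q$ meets that union in exactly $k-1$ points.

Suppose the walk first enters $Q$ through colour $i$, arriving at $(s,y)$, and put $z=s_i$. Then $y\notin Q$. The point $z$ lies neither in $T$ nor in any other cluster used by the walk. In particular, the walk cannot end while $z$ is present. Its next four steps are forced as follows.

1. It follows a colour $j\ne i$. The resulting tuple has $z$ in position $i$ and $y$ in position $j$.
2. No block used by the walk contains both $z$ and $y$. The next colour is thus $i$ or $j$, and it cannot repeat $j$. So it is $i$, and the walk reaches $(s',z)$ with $s'_j=y$. The cluster of $s'$ differs from $Q$ and already shares with it the $k-2$ entries outside positions $i,j$. Hence $y':=s'_i\notin Q$.
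3. It follows a colour $l\ne i$, which places $z$ in position $l$ of $s'$.
4. The next colour differs from $l$, so the next block contains $z$ and lies in $Q$. The current tuple therefore has at most one entry outside $Q$, in the position given by that colour. Since $y'$ is in position $i$, the colour is $i$. The entry $y$ must have been replaced, so $l=j$.

The word thus contains $\sigma_i\sigma_j\sigma_i\sigma_j\sigma_i$, a contradiction. ∎

**Proof of Lemma 10.** Let $M_n$ be the weighted adjacency matrix of $X_n$ in which an edge with label $B$ has weight $c_{\tau(B)}$. Suppose a linear functional $\phi$ on $\mathcal A$ vanishes on $V_n$. Assign the value $\phi(x_T)$ to every ordering of $T$, and zero to every equation vertex. The resulting vector lies in $\ker M_n$. Hence $\operatorname{codim}V_n\le\dim\ker M_n$, and it suffices to show that $\operatorname{null}(M_n)\to0$.

To remove the weights, form a cover $\widetilde X_n$ with vertices $(v,g)$, where $v$ is a vertex of $X_n$ and $g\in(\mathbb Z/n\mathbb Z)^k$. An edge with label $B$ from a tuple $v$ to an equation vertex $v'$ lifts to the edges from $(v,g)$ to $(v',g+e_{\tau(B)})$. Let $\widetilde A_n$ and $\widetilde M_n$ be the unweighted and weighted adjacency matrices of the cover.

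Balanced closed walks lift to closed walks, and walks that are not closed do not. By Lemma 9, the covers model $\Gamma$, and the moments of $\widetilde M_n$ and $M_n$ differ by $o(1)$. Lemmas 7 and 8 give
$$\operatorname{null}(M_n)-\operatorname{null}(\widetilde M_n)\to0,\qquad\operatorname{null}(\widetilde A_n)\to0.$$

Represent $g$ in $\{0,\ldots,n-1\}^k$. Let $\Lambda$ be the invertible diagonal matrix with entry $\prod_ic_i^{g_i}$ at equation vertices and $\prod_ic_i^{-g_i}$ at tuple vertices. Then $\Lambda\widetilde A_n\Lambda$ agrees with $\widetilde M_n$, except on edges where a coordinate of $g$ wraps around. These edges meet a fraction $O(1/n)$ of the vertices. Therefore
$$\operatorname{null}(\widetilde M_n)\le\operatorname{null}(\widetilde A_n)+O(1/n)\to0.\qquad∎$$

### D.4 Proof of the completion lemma

**Proof of Lemma 11.** Suppose $\nu>0$, and put $\Delta=\nu^{2/3}n\le n$. We first enlarge $V$ at a cost of at most $72/\Delta$ per new dimension.

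Let $\omega(T)=\sum_{i\in T}2^i$. By Gaussian elimination, the annihilator of $V$ has a basis $(\phi_T)_{T\in U}$, indexed by a family $U$ of $\nu n^k$ sets of size $k$, such that
$$\phi_T(x_T)=1,\qquad\phi_T(x_{T'})=0\quad\text{whenever }\omega(T')>\omega(T).$$
By averaging, some $(k-3)$-set $K$ lies in $e\ge\nu n^3$ members of $U$. For $Z\subseteq[n]\setminus K$, let
$$Y(Z)=\{y\notin K\cup Z:\ K\cup\{a,b,y\}\in U\text{ for some }a,b\in Z\}.$$

*Step 1: Some nonempty $Z$ has $|Y(Z)|\ge\Delta|Z|/4$.* If some pair $Z$ has $|Y(Z)|\ge\Delta$, use it. Otherwise $\Delta>1$, and for each $y\notin K$ the graph
$$\{\{a,b\}:K\cup\{a,b,y\}\in U\}$$
has maximum degree below $\Delta$. Its number of edges $e_y$ is at most $\Delta n/2$, and $\sum_ye_y=3e$.

Include each point outside $K$ in $Z$ independently with probability $\rho=(4\Delta n)^{-1/2}\le1/2$. The graph has at most $e_y\Delta$ adjacent pairs of edges and at most $e_y\Delta n/4$ disjoint pairs. Bonferroni's inequality gives
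$$\Pr[y\in Y(Z)]\ge(1-\rho)\,e_y\rho^2\Big(1-\Delta\rho-\frac{\Delta n\rho^2}{4}\Big)\ge\frac{e_y\rho^2}{6}.$$
Thus $\mathbb E|Y(Z)|\ge e\rho^2/2\ge\frac\Delta4\rho n\ge\frac\Delta4\mathbb E|Z|$. The empty set contributes zero to both expectations, so some nonempty $Z$ works. Fix it and write $Y=Y(Z)$.

*Step 2: One ridge function adds at least $|Y|/2$ dimensions.* For each $y\in Y$, choose $T_y=K\cup\{a_y,b_y,y\}\in U$ with $a_y,b_y\in Z$. Let
$$g_\alpha=\delta_K\Big(\sum_{a\in Z}\alpha_ax_a\Big)^2.$$
Up to a nonzero constant factor, the matrix $(\phi_{T_y}(g_\alpha x_{y'}))_{y,y'\in Y}$ is
$$N(\alpha)_{y,y'}=\sum_{\{a,b\}\in\binom Z2}\alpha_a\alpha_b\,\phi_{T_y}(x_{K\cup\{a,b,y'\}}).$$

Substitute $\alpha_a=t^{2^a}$, multiply column $y'$ by $t^{\omega(K)+2^{y'}}$, and divide row $y$ by $t^{\omega(T_y)}$. The term indexed by a set $T'$ now carries the factor $t^{\omega(T')-\omega(T_y)}$. As $t\to\infty$, only $T'=T_y$ survives. Since $Y\cap Z=\varnothing$, this term appears only in column $y$. The rescaled matrix tends to the identity, so $\det N$ is a nonzero polynomial of degree $2|Y|$.

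The corank of $N(\alpha)$ is at most the vanishing multiplicity of $\det N$ at $\alpha$. By (F3), some $\alpha\in\{1,2,3,4\}^Z$ gives rank at least $|Y|/2$. Therefore
$$\dim(V+g_\alpha\mathcal P_1)-\dim V\ge\Delta|Z|/8>0.$$
By Lemma 3, every element of $g_\alpha\mathcal P_1$ has cost at most $8|Z|+1\le9|Z|$. This is at most $72/\Delta$ per new dimension.

*Step 3: Iteration.* Repeat with the enlarged subspace until it equals $\mathcal A$. A round that lowers the normalized codimension from $\nu'$ to $\nu''$ costs at most $72n^{k-1}(\nu'-\nu'')(\nu')^{-2/3}$. The total cost is at most
$$72n^{k-1}\int_0^\nu t^{-2/3}\,dt=216\,\nu^{1/3}n^{k-1}.\qquad∎$$
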